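# Beating the Myopic Guarantee in Repeated Revenue Management with Smoothed Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform allocates products over $T$ periods to customers whose budgets respond to past service quality. Calmon, Ciocan and Romero (2021) show that the myopic policy earns a $1-\gamma$ fraction of the optimal revenue, where $1-\gamma$ is a lower bound on the ratio of each customer's worst to best bang-per-buck. We improve this guarantee when the platform knows the valuations and the budget dynamics, and budgets stay positive. For exponentially smoothed budgets, a polynomial-time randomized policy earns an expected fraction $\Omega(\ln\ln H/\ln H)$, where $H=\min\{T,\,1+1/(1-\gamma)\}$. At $\gamma=0.999$, the guarantee rises from $0.001$ to $0.138$. The result extends to monotone updates that are Lipschitz in quality and satisfy a scaling condition, with $H$ adjusted by an asymmetry parameter. For exponential smoothing, we also exceed $1-\gamma$ at every $\gamma\in(0,1)$. Some restriction on the updates is needed: under the original assumptions alone, exceeding $1-\gamma$ by any constant is NP-hard.

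*Key words:* Revenue management, Approximation algorithms, Customer goodwill.

## 1. Introduction

An advertiser who is served poorly in one campaign may commit less money to the next. A platform's allocations therefore determine both its current revenue and its future demand. Calmon et al. (2021) formalize this as the repeated network revenue management (RNRM) problem. Customer $j$ has a budget that evolves as

$$b_{j,t+1}=\phi_j(b_{j,t},q_{j,t}),$$

where the quality $q_{j,t}$ compares the utility she received with the best utility she could afford.

**The myopic guarantee.** Their main theorem states that maximizing revenue one period at a time earns at least $1-\gamma$ times the optimum. The bound is tight for that policy, and it is weak when products differ widely in value. If one impression gives an advertiser a hundred times the surplus per dollar of another, only one percent of the optimum is guaranteed. Without a bound on $\gamma$, they show that look-ahead policies can fail too.

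This paper asks *whether a tractable policy can guarantee more than $1-\gamma$, and for which budget dynamics.*

### 1.1. Main Contributions

Our policies use the valuations and the update functions. They also need a positive lower bound on budgets and a Lipschitz bound in quality, both of which enter the running time only logarithmically.

**An exponentially better dependence on heterogeneity.** For monotone updates that satisfy a scaling condition with asymmetry parameter $\Lambda$, Theorem 1 gives the approximation factor $(1+o(1))\ln H/\ln\ln H$, where $H=\min\{T,1+\Lambda/(1-\gamma)\}$. The previous factor is $1/(1-\gamma)$. Exponential smoothing has $\Lambda=1$, whatever the smoothing weights. Concave updates are covered with $H=T$, with no restriction on $\gamma$.

**An improvement at every $\gamma$.** For exponential smoothing, Theorem 2 gives a guarantee strictly above $1-\gamma$ for all $\gamma\in(0,1)$, uniformly in the horizon. For $\gamma<3/4$ the margin we prove is very small.

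**Hardness under the original assumptions.** Theorem 3 shows that, for the full class of updates in Calmon et al. (2021), $1-\gamma$ is the best polynomial-time guarantee unless P = NP. We also show that their myopic bound holds in each period, under a weaker hypothesis.

## 2. Literature Review

We draw on three lines of work.

**Customer goodwill.** Adelman and Mersereau (2013) and Aflaki and Popescu (2014) study customers who smooth their past service experiences. The closest work is Calmon et al. (2021), from which we take the model and Assumptions 1 and 2. To our knowledge, their $1-\gamma$ bound is the best previous guarantee for RNRM. Our Lemma 2 is a version of their dynamic complementary slackness. We prove it by the lattice argument of Topkis (1978); see Fleischer (2010) for the related submodularity of generalized flows.

**Weakly coupled dynamic programs.** Imposing shared constraints only in expectation is a standard relaxation (Hawkins 2003, Adelman and Mersereau 2008). Geometric discretization is also standard in approximation schemes. Here a larger budget can lower the next budget, so our discretization tracks intervals of states.

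**Randomized rounding.** Sampling one path per customer follows Raghavan and Thompson (1987). Bamas et al. (2025) round general dynamic programs with packing constraints. The usual analysis protects all constraints at once, which here would lose a factor growing with $T$ and with the number of products. Our new ingredient is a recovery inequality (Proposition 2), which shows that the damage from a shortage decays.

## 3. Model

There are $m$ customers, $n$ divisible products and $T$ periods. Product $i$ has supply $s_i>0$ in each period.

**Valuations and prices.** Customer $j$ buys from a set $A_j$ of products. For $i\in A_j$, her valuation and price satisfy $v_{ij}\ge p_{ij}>0$, with $v_{ij}>p_{ij}$ for at least one $i$. We set $p_{ij}=0$ outside $A_j$. A *bundle* for $j$ is a vector $0\le x\le s$ supported on $A_j$. Its cost and utility are

$$r_j(x)=\sum_i p_{ij}x_i,\qquad U_j(x)=\sum_i(v_{ij}-p_{ij})x_i.$$

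Let $U_j^*(b)$ be the largest utility of a bundle of cost at most $b$.

**Control and dynamics.** Initial budgets $b_{j,1}\in[0,1]$ are given. In period $t$, the platform chooses bundles with $r_j(x_{j,t})\le b_{j,t}$ and $\sum_jx_{j,t}\le s$. The resulting quality is

$$q_{j,t}=U_j(x_{j,t})/U_j^*(b_{j,t}),$$

taken to be $1$ at a zero budget. Budgets are then updated by $\phi_j:[0,1]^2\to[0,1]$. The leading example is *exponential smoothing*,

$$\phi_j(b,q)=\alpha_jb+(1-\alpha_j)q,\qquad \alpha_j\in[0,1].$$

The optimal total revenue is $J^*=\max\sum_{j,t}r_j(x_{j,t})$.

**The myopic policy.** Let $\mathrm{MY}(b)$ be the largest one-period revenue with budget vector $b\ge0$. The myopic policy earns $\mathrm{MY}(b_t)$ in period $t$.

Write $\phi_j^t(b,q)$ for the budget after $t$ updates at constant quality $q$, and put $\bar b_{j,t}=\phi_j^{t-1}(b_{j,1},1)$. For monotone updates, every policy has $b_t\le\bar b_t$. Hence $J^*\le\sum_t\mathrm{MY}(\bar b_t)$.

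## 4. Guarantees Beyond the Myopic Bound

The first two assumptions are those of Calmon et al. (2021).

**Assumption 1.** *Each $\phi_j$ (i) is nondecreasing in both arguments, (ii) satisfies $\phi_j(b,q)\ge\min\{b,q\}$, and (iii) satisfies $\phi_j^t(b,q)\ge q\,\phi_j^t(b,1)$ for all $t\ge1$.*

**Assumption 2.** *For some $\gamma\in[0,1]$ and every $j$,*

$$\min_{i\in A_j}(v_{ij}/p_{ij}-1)\ge(1-\gamma)\max_{i\in A_j}(v_{ij}/p_{ij}-1).$$

The case $\gamma=1$ imposes no restriction. We write $\theta=1-\gamma$. Rescaling $U_j$ leaves qualities unchanged, so we normalize it to satisfy

$$\theta\, r_j(x)\le U_j(x)\le r_j(x).$$

The best bundle is found greedily. Thus $U_j^*$ is concave, vanishes at $0$, has slopes in $[\theta,1]$ up to $P_j=\sum_ip_{ij}s_i$, and is constant afterwards. In particular, spending $r$ out of a budget $b>0$ gives quality at least $\theta r/b$.

The next assumption replaces parts (ii) and (iii) of Assumption 1.

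**Assumption 3.** *There is $\Lambda\in[1,\infty]$ with the following property. For each $j$ and $(b,q)$ there are weights $0\le w^-\le w^+\le1$, with $w^+\le\Lambda w^-$ if $\Lambda<\infty$, such that*

$$\phi_j(zb,\zeta q)\ge\phi_j(b,q)\min_{w\in\{w^-,w^+\}}z^{1-w}\zeta^{w}\qquad\text{for all }z,\zeta\in(0,1].$$

The parameter $\Lambda$ limits how much faster goodwill is lost than regained. Exponential smoothing has $\Lambda=1$, loss-averse smoothing has finite $\Lambda$, and every monotone concave update qualifies with $\Lambda=\infty$ (Appendix EC.1). Taking $z=\zeta$ gives

$$\phi_j(zb,zq)\ge z\,\phi_j(b,q).\tag{1}$$

With monotonicity, (1) implies Assumption 1(iii) by induction.

The last assumption concerns computation.

**Assumption 4.** *A rational $\delta\in(0,1]$ is given such that every budget reachable within the horizon is at least $\delta$. Each $\phi_j$ is $(1/\delta)$-Lipschitz in $q$ and can be evaluated in polynomial time.*

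"Polynomial time" means polynomial in the size of the rational data, $T$, $\log(1/\delta)$ and the inverse accuracy $1/\epsilon$. For exponential smoothing with all $\alpha_j,b_{j,1}>0$, one may take $\delta=\min_j\alpha_j^{T-1}b_{j,1}$.

### 4.1. A Sublogarithmic Approximation Factor

Define the nonincreasing function

$$\rho(H)=\max_{k\in\{1,2,\dots\}}\ \frac1k\exp\Big(-\frac{H}{k\cdot k!}\Big).$$

**Theorem 1.** *Under Assumptions 1(i), 2, 3 and 4, for every $\epsilon\in(0,1/2]$ there is a polynomial-time randomized policy that is always feasible and has expected revenue at least*

$$(1-\epsilon)\,\rho(H)\,J^*,\qquad H=\min\Big\{T,\ 1+\frac{\Lambda}{1-\gamma}\Big\}.$$

*Moreover, $\rho(H)\ge(1-o(1))\ln\ln H/\ln H$ as $H\to\infty$.*

The following values apply to exponential smoothing, for every $T$, $m$ and $n$.

| $\gamma$ | 0.75 | 0.9 | 0.99 | 0.999 | $1-10^{-6}$ |
|---|---|---|---|---|---|
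| Myopic guarantee | 0.25 | 0.1 | 0.01 | 0.001 | $10^{-6}$ |
| Lower bound on $\rho(H)$ | 0.252 | 0.222 | 0.169 | 0.138 | 0.097 |

Unlike the myopic guarantee, Theorem 1 uses the update functions and is not measured against $\sum_t\mathrm{MY}(\bar b_t)$. Both changes are necessary. Take $T=2$, unit prices, and $m$ customers with initial budget $\delta\to0$. Offer a product of bang-per-buck $1$ with supply $\delta$, and an ample product of bang-per-buck $\theta$. The average first-period quality is then at most $\theta+\gamma/m$.

- If all $\alpha_j=1/2$, the optimum is at most this fraction of $\sum_t\mathrm{MY}(\bar b_t)$ in the limit.
- If one random customer has $\alpha_j=1/2$ and the others have $\alpha_j=1$, a policy that does not know her identity earns at most this fraction of the optimum in the limit.

### 4.2. The Sample-and-Ration Policy

A *plan* for a customer is a sequence of $T$ bundles, each affordable at the budget that the earlier bundles produce. Plans ignore the other customers. We first find random plans that respect supply on average.

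**Proposition 1.** *Under the assumptions of Theorem 1, there are independent random plans $(X_{j,t})_{t\le T}$, one per customer, such that*

$$\sum_j\mathbb E X_{j,t}\le s\quad\text{for all }t,\qquad V:=\sum_{j,t}\mathbb E\,r_j(X_{j,t})\ge(1-\epsilon)J^*.$$

*They can be sampled, and their means computed, in polynomial time.*

The proof is in Appendix EC.2. The policy samples these plans once. Let $B_{j,t}$ and $Q_{j,t}$ be the planned budgets and qualities, and let $b_{j,t}$ and $q_{j,t}$ be the actual ones. In period $t$, set

$$\xi_{i,t}=\frac{s_i}{\max\{s_i,\sum_jX_{ij,t}\}},\qquad y_{j,t}=\frac{\min\{b_{j,t},P_j\}}{\min\{B_{j,t},P_j\}},$$

and allocate

$$x_{ij,t}=\min\{\xi_{i,t},y_{j,t}\}\,X_{ij,t}.$$

The factor $\xi_{i,t}$ enforces the supply constraint. The factor $y_{j,t}$ enforces the budget constraint, because $r_j(X_{j,t})\le\min\{B_{j,t},P_j\}$.

A customer who falls behind her plan buys less, but her benchmark utility is also lower. The next proposition quantifies this compensation.

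**Proposition 2 (Recovery).** *Fix a customer and a period, and suppose $z=b/B\le1$. Let $\pi_i$ be product $i$'s share of $U(X)$, with $\pi$ an arbitrary fixed probability vector if $U(X)=0$. Then $z\le y\le1$ and*

$$Q\sum_i\pi_i\min\{z^\gamma,\xi_i\}\ \le\ q\ \le\ Q.$$

*Proof.* The bounds on $y$ follow from its definition. On $(0,P)$, the function $U^*$ has slope at least $\theta$, and $U^*(a)\le a$. So $\ln U^*(a)$ has slope at least $\theta/a$. Integrating from $\min\{b,P\}$ to $\min\{B,P\}$ gives the second inequality below, and concavity gives the first:

$$y\,U^*(B)\le U^*(b)\le y^\theta\,U^*(B).$$

Now

$$q=Q\,\frac{U^*(B)}{U^*(b)}\sum_i\pi_i\min\{y,\xi_i\}.$$

This is at most $Q$. The lower bound follows from $y^{-\theta}\min\{y,\xi_i\}\ge\min\{z^\gamma,\xi_i\}$. □

*Proof of Theorem 1.* Fix an integer $k\ge1$ and a customer $j$. Condition on her plan and drop her index. By Proposition 2, monotonicity and induction, $z_t=b_t/B_t\in(0,1]$ for all $t$. With $\ln^+=\max\{\ln,0\}$, define

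$$a_{i,t}=\ln^+\frac1{k\xi_{i,t}},\qquad u_t=\ln^+\frac1{kz_t},\qquad c=\frac1{k\cdot k!}.$$

*Step 1: $\mathbb E a_{i,t}\le c$.* Let $N=\sum_{j'\ne j}X_{ij',t}/s_i$. This is a sum of independent $[0,1]$ variables, with $\mathbb EN\le1$. Since $1/\xi_{i,t}\le1+N$, we have $a_{i,t}\le(N+1-k)^+/k$.

A convex function lies below its chord through $0$ and $1$ on $[0,1]$, and above that line at the integers. Hence replacing a summand of $N$ by an independent Poisson variable of the same mean cannot decrease $\mathbb E(N+1-k)^+$. Replacing all summands and raising the total mean to $1$ gives

$$\mathbb E a_{i,t}\le\frac1{ke}\sum_{l\ge0}\frac{l+1}{(k+l)!}\le\frac1{ke}\sum_{l\ge0}\frac{l+1}{k!\,(l+1)!}=c.$$

*Step 2: $\mathbb Eu_t\le(H-1)c$.* We have $z_t\ge e^{-u_t}/k$ and $\xi_{i,t}\ge e^{-a_{i,t}}/k$. Proposition 2 and Jensen's inequality give $q_t\ge\zeta_tQ_t$, where

$$\zeta_t=\frac1k\exp\Big(-\gamma u_t-\sum_i\pi_{i,t}a_{i,t}\Big).$$

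Let $w_t^\pm$ be the weights of Assumption 3 at $(B_t,Q_t)$. Then $z_{t+1}\ge\min_{w\in\{w_t^-,w_t^+\}}z_t^{1-w}\zeta_t^w$, and so

$$u_{t+1}\le(1-\theta w_t^-)\,u_t+w_t^+\sum_i\pi_{i,t}a_{i,t}.\tag{2}$$

The coefficients depend only on the plan we conditioned on. Therefore

$$\mathbb Eu_{t+1}\le(1-\theta w_t^-)\,\mathbb Eu_t+w_t^+c,\qquad u_1=0.$$

Induction gives $\mathbb Eu_t\le(t-1)c$. When $\Lambda/\theta$ is finite, it also gives $\mathbb Eu_t\le\Lambda c/\theta$, because $w_t^+\le\Lambda w_t^-$.

*Step 3: revenue.* The customer receives at least the fraction $e^{-u_t-a_{i,t}}/k$ of $X_{i,t}$. By Jensen's inequality, the mean of this fraction is at least $e^{-Hc}/k$. Multiply by prices, remove the conditioning and sum. The expected revenue is at least $Ve^{-Hc}/k$ for every $k$, hence at least $\rho(H)V$.

Finally, the least $k$ with $k!\ge H$ is $(1+o(1))\ln H/\ln\ln H$, and it gives $\rho(H)\ge e^{-1/k}/k$. □

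### 4.3. An Improvement at Every $\gamma$ under Exponential Smoothing

Sampling can lose a constant factor even for small $\gamma$. In that range we use two deterministic policies instead.

**Theorem 2.** *Suppose Assumption 2 holds with $\gamma\in(0,1)$, and budgets follow exponential smoothing with all $\alpha_j,b_{j,1}>0$. For every $\epsilon\in(0,1/2]$, a polynomial-time policy has expected revenue at least*

$$(1-\epsilon)\Big(1+\frac{\gamma^2}{2000}\Big)(1-\gamma)\,J^*.$$

*The policy is deterministic if $\gamma\le3/4$.*

The next two propositions hold in this setting and are proved in Appendix EC.2. The first is useful when supply limits revenue. Put $\nu=(1+\theta)/2$ and $\lambda=\theta/\nu\le1$.

**Proposition 3.** *A deterministic polynomial-time policy earns at least $\nu\sum_t\mathrm{MY}(\lambda\bar b_t)$.*

The second is useful when the plans spend nearly all of $\bar b_t$. The *averaged policy* reserves $\bar x_{j,t}=\mathbb EX_{j,t}$ for customer $j$. It sells her these products in decreasing order of bang-per-buck until the reserve or her budget runs out. Let $\bar r_{j,t}=r_j(\bar x_{j,t})\le\bar b_{j,t}$, and let $\hat r_{j,t}$ be her actual spending.

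**Proposition 4.** *If $\gamma\le3/4$, then for every $j$ and $T'\le T$,*

$$\sum_{t\le T'}(\bar b_{j,t}-\hat r_{j,t})\le41\Big(\sum_{t\le T'}\bar b_{j,t}\Big)^{1/2}\Big(\sum_{t\le T'}(\bar b_{j,t}-\bar r_{j,t})\Big)^{1/2}.$$

*Proof of Theorem 2.* Let $\eta=\gamma^2/2000$ and $\kappa=1/\theta$.

If $\gamma>3/4$, apply Theorem 1 with $\Lambda=1$. For $4\le\kappa\le18$, the choice $k=3$ gives

$$\kappa\rho(1+\kappa)\ge\tfrac\kappa3e^{-(1+\kappa)/18}\ge\tfrac43e^{-5/18}>1.009.$$

For $\kappa>18$, the choice $k=\lfloor\kappa/3\rfloor$ gives $\kappa\rho(1+\kappa)\ge3/e$. Both bounds exceed $1+\eta$.

Now let $\gamma\le3/4$. Simulate the two deterministic policies and use the better one. Linear programming duality gives

$$\mathrm{MY}(b)=\min_{\mu\in[0,1]^m}\{b\cdot\mu+g(\mu)\},\qquad g(\mu)=\sum_is_i\max_jp_{ij}(1-\mu_j).\tag{3}$$

Since $\bar b_t$ is nondecreasing, Lemma 1 in Appendix EC.2 provides minimizers $\mu_t$ for $\lambda\bar b_t$ with $\mu_1\ge\dots\ge\mu_T$. Define the nonnegative quantities

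$$W=\sum_t\mu_t\cdot\bar b_t,\qquad G=\sum_tg(\mu_t),\qquad L=\sum_t\mu_t\cdot(\bar b_t-\bar r_t).$$

The reserves respect supply, so $\sum_j(1-\mu_{j,t})\bar r_{j,t}\le g(\mu_t)$. Thus $V\le W+G-L$. The policy of Proposition 3 earns at least

$$\theta W+\nu G\ge\theta V+\theta L+\gamma G/2.$$

If $\theta W+\nu G\ge\theta(1+\eta)V$, we are done. Otherwise $W\le(1+\eta)V$, $L\le\eta V$ and $G\le2\eta V/\gamma$.

In that case, multiply the inequality of Proposition 4 by $\mu_{j,T'}-\mu_{j,T'+1}\ge0$, with $\mu_{T+1}=0$. Sum over $j$ and $T'$ and apply Cauchy–Schwarz. The averaged policy earns at least

$$\sum_t\mu_t\cdot\hat r_t\ge W-41\sqrt{WL}\ge\Big(1-\frac{2\eta}{\gamma}-41\sqrt{\eta(1+\eta)}\Big)V\ge(1-0.92\gamma)V.$$

This is at least $\theta(1+\eta)V$. □

## 5. Instances Where No Efficient Policy Improves on $1-\gamma$

We now return to Assumptions 1 and 2 alone. We first strengthen the myopic bound, with a self-contained proof.

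**Proposition 5.** *Suppose Assumptions 1(i), 1(iii) and 2 hold, and $\phi_j(b,1)\ge b$ for all $j$ and $b$. Under any tie-breaking, the myopic policy earns at least $(1-\gamma)\mathrm{MY}(\bar b_t)$ in every period $t$.*

Calmon et al. (2021) show that the myopic policy cannot guarantee more. The same limit applies to every efficient policy.

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm earns $(1-\gamma+\epsilon)J^*$ on all instances satisfying Assumptions 1, 2 and 4. This holds even with a constant horizon and one known update function shared by all customers. Unless NP = RP, it also holds for the expected revenue of randomized algorithms.*

Both proofs are in Appendix EC.3. In the hard instances, one period of perfect service makes a customer permanently loyal, and scheduling these periods amounts to coloring a graph. Assumption 3 excludes such thresholds.

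## 6. Extension to Large Markets

The sample-and-ration policy is nearly optimal when no customer can afford much of any product's supply.

**Corollary 1.** *In the setting of Theorem 1, suppose $p_{ij}s_i\ge M\ge1$ for all $j$ and $i\in A_j$. Then, for every $\gamma\in[0,1]$, the expected revenue is at least*

$$(1-\epsilon)\exp\big(-2\min\{T,1+\Lambda\}/\sqrt M\big)\,J^*.$$

*Proof.* Here $U_j^*(b)=b$ on $[0,1]$, so the proof of Proposition 2 gives $q\ge Q\sum_i\pi_i\xi_i$. Hence (2) holds with $\theta$ replaced by $1$. Take $k=1$. Every $X_{ij,t}/s_i$ is at most $1/M$, so $\operatorname{Var}N\le1/M$ and

$$\mathbb Ea_{i,t}\le\mathbb E(N+1/M-1)^+\le2/\sqrt M.$$

Repeat Steps 2 and 3 with $c=2/\sqrt M$. □

## 7. Conclusions

Whether $1-\gamma$ can be improved efficiently depends on the budget dynamics. Under the original assumptions it cannot, unless P = NP. Under exponential smoothing with known, positive weights and initial budgets, it can be improved at every $\gamma\in(0,1)$, and the approximation factor becomes sublogarithmic in $1/(1-\gamma)$.

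We have not shown that Theorem 1 is tight. It remains open whether exponential smoothing admits a constant guarantee independent of both $\gamma$ and $T$, and whether the margin in Theorem 2 can be made linear in $\gamma$.

---

# E-Companion

## EC.1. Updates That Satisfy Assumption 3

The assumption is trivial where $\phi(b,q)=0$, so suppose $\phi(b,q)>0$.

*Exponential smoothing.* Let $w=(1-\alpha)q/\phi(b,q)$. Then

$$\phi(zb,\zeta q)/\phi(b,q)=(1-w)z+w\zeta\ge z^{1-w}\zeta^w,$$

so $\Lambda=1$.

*Loss-averse smoothing.* Let $\phi$ be the minimum of two smoothing updates with parameters $0<\alpha_2\le\alpha_1<1$. Use the weights of these two updates. They equal $o_lq/(b+o_lq)$ with $o_l=(1-\alpha_l)/\alpha_l$, so $\Lambda=o_2/o_1$ works.

*Monotone concave updates.* Concavity and $\phi(0,0)\ge0$ give (1). Monotonicity then gives the assumption with $w^-=0$ and $w^+=1$.

## EC.2. Proofs for Section 4

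### EC.2.1. Computing the Plans

*Proof of Proposition 1.* We represent plans by paths in a network and optimize over flows.

*The grid.* Let $\omega=1+\epsilon/T^2$. Let $\Gamma$ consist of $0$ and the powers $1,\omega^{-1},\omega^{-2},\dots$, down to the first power $g_0\le(\omega-1)\delta^2/4$. This grid has polynomial size. In this proof, $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote rounding to $\Gamma$.

Fix a customer. Whenever $\phi(b,q)\ge\delta/2$,

$$\phi(b,\lfloor q\rfloor)\ge\phi(b,q)/\omega,\qquad \phi(b,\lceil q\rceil)\le\omega\,\phi(b,q).\tag{EC.1}$$

For $q\ge g_0$, this follows from (1) and monotonicity. For $q<g_0$, rounding changes $\phi$ by at most $g_0/\delta\le(1-1/\omega)\phi(b,q)$.

*The network.* Nodes in each layer are intervals $[b^-,b^+]$, starting from $[b_1,b_1]$. There are $T$ layers of arcs. For each $q^-\le q^+$ in $\Gamma$, an arc leads from $[b^-,b^+]$ to

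$$\big[\lfloor\phi(b^-,q^-)\rfloor,\ \lceil\phi(b^+,q^+)\rceil\big].$$

The arc carries the polytope of bundles $x$ satisfying

$$r(x)\le b^-,\qquad q^-U^*(b^+)\le U(x)\le q^+U^*(b^-).\tag{EC.2}$$

Any path, with one such bundle per arc, is a plan. Indeed, if the true budget lies in $[b^-,b^+]$, the bundle is affordable and its quality lies in $[q^-,q^+]$. The next budget then lies in the next interval.

*Every plan is nearly represented.* Take a plan with bundles $x_t$, budgets $b_t$ and qualities $q_t$. Put $\sigma_t=\omega^{-t(t-1)}$ and $\chi_t=\omega^{2(t-1)}$. We construct a path that carries the bundles $\sigma_tx_t$ and satisfies

$$\sigma_tb_t\le b_t^-\le b_t\le b_t^+\le\chi_tb_t.$$

These inequalities hold at $t=1$. Given them at $t$, choose $q^-=\lfloor\sigma_tq_t/\chi_t\rfloor$ and $q^+=\lceil q_t\rceil$. Concavity gives $U^*(b_t^+)\le\chi_tU^*(b_t)$ and $U^*(b_t^-)\ge\sigma_tU^*(b_t)$. So $\sigma_tx_t$ satisfies (EC.2).

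For $t<T$, we have $\sigma_t/\chi_t\ge\omega^{-T^2}\ge1/2$ and $b_{t+1}\ge\delta$. Monotonicity, (1) and (EC.1) therefore give

$$\frac{\sigma_t}{\chi_t\omega}\,b_{t+1}\le\phi(b_t^-,q^-)\le b_{t+1}\le\phi(b_t^+,q^+)\le\chi_t\omega\,b_{t+1}.$$

All these values are at least $\delta/4\ge g_0$, so rounding the new endpoints costs at most another factor $\omega$. Since $\sigma_{t+1}=\sigma_t/(\chi_t\omega^2)$ and $\chi_{t+1}=\chi_t\omega^2$, the induction is complete. Note that $1-\epsilon\le\sigma_t\le1$ for all $t\le T$.

*The linear program.* Send a unit flow $f$ through each customer's network. Give each arc $a$ a vector $y_a$ that satisfies the arc's constraints, including $0\le x\le s$, with all constants multiplied by $f_a$. Require that, in each period, the vectors $y_a$ of all customers sum to at most $s$. Maximize their total cost.

This linear program has polynomial size. Applying the preceding construction to an optimal policy shows that its value is at least $(1-\epsilon)J^*$. For each customer independently, follow arcs with probabilities proportional to their flows, and take the bundle $y_a/f_a$ on arc $a$. Arc $a$ is used with probability $f_a$, which gives the required means. □

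### EC.2.2. Auxiliary Results for Theorem 2

Below, $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

**Lemma 1.** *If $b\le b'$, and $\mu,\mu'$ minimize (3) for $b,b'$ respectively, then $\mu\wedge\mu'$ minimizes (3) for $b'$.*

*Proof.* Consider the term of $g$ for one product. At $\mu\wedge\mu'$ it equals the larger of its values at $\mu$ and $\mu'$. At $\mu\vee\mu'$ it is at most the smaller. Together with the optimality of $\mu$, this gives

$$g(\mu\wedge\mu')-g(\mu')\le g(\mu)-g(\mu\vee\mu')\le b\cdot(\mu\vee\mu'-\mu)\le b'\cdot(\mu'-\mu\wedge\mu').\qquad□$$

**Lemma 2.** *For each $\tau<t$, let $r_\tau$ be the spending vector of an optimal allocation for $\mathrm{MY}(c_\tau)$. Call $j$ slack at $\tau$ if $r_{j,\tau}<c_{j,\tau}$. Suppose a vector $c$ satisfies $c_j\ge r_{j,\tau}$ whenever $j$ is not slack in any of the periods $\tau+1,\dots,t-1$. Then $\mathrm{MY}(c)\ge\mathrm{MY}(c')$ for every $c'$ with $c'_j\le c_j$ for all customers who were never slack.*

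*Proof.* A dual minimizer for $c_\tau$ vanishes on the customers slack at $\tau$. It is also a minimizer for $r_\tau$, since $\mathrm{MY}(r_\tau)=\mathrm{MY}(c_\tau)$. By Lemma 1, every vector dominating $r_\tau$ has a minimizer that vanishes on those customers. Raising their budgets in such a vector therefore leaves $\mathrm{MY}$ unchanged.

Start from $c$. For $\tau=t-1,\dots,1$, raise the budgets of the customers slack at $\tau$ to a common large value. By hypothesis, the current vector dominates $r_\tau$ before step $\tau$, so $\mathrm{MY}$ never changes. The final vector dominates $c'$. □

*Proof of Proposition 3.* Write $\beta_j=1-\alpha_j$ and define

$$\ell_{j,1}=\min\{b_{j,1},\lambda\},\qquad\ell_{j,t+1}=\alpha_j\ell_{j,t}+\beta_j\lambda.$$

This sequence is nondecreasing, and $\lambda\bar b_{j,t}\le\ell_{j,t}\le\lambda$.

Starting from $c_1=\ell_1$, reserve an optimal allocation for $\mathrm{MY}(c_t)$ in period $t$, and let $r_t$ be its spending vector. Set $c_{j,t+1}=\ell_{j,t+1}$ if $j$ has never been slack up to $t$, and $c_{j,t+1}=r_{j,t}$ otherwise. Then $r_t\le c_t\le\ell_t$, and $c_t$ meets the hypothesis of Lemma 2. Hence

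$$\sum_jr_{j,t}\ge\mathrm{MY}(\lambda\bar b_t).$$

The policy gives each customer her reserved bundle, scaled down if she cannot afford it. Fix a customer. She spends $h_t=\min\{b_t,r_t\}$ and has quality at least $\theta h_t/b_t$. It remains to show that $\sum_th_t\ge\nu\sum_tr_t$.

If $\beta=0$, then $h_t=r_t$. Otherwise, let $d_t=\nu r_t-b_t$, so $d_1\le0$, and put $d_{T+1}=0$. It suffices to prove the following inequality and sum it over $t$:

$$d_{t+1}^+\le d_t^++\beta(h_t-\nu r_t).\tag{EC.3}$$

Its right side is at least $\alpha d_t^+$ if $b_t\le r_t$, and equals $\beta(1-\nu)r_t$ otherwise. It is thus nonnegative, which settles $t=T$.

For $t<T$, either $r_{t+1}\le r_t$ or $r_t=\ell_t$. In both cases $r_{t+1}\le\alpha r_t+\beta\lambda$. We use the identities $\nu\lambda=\theta$ and $\nu-\theta=1-\nu$.

(a) Suppose $b_t\le r_t$. Then $b_{t+1}\ge\alpha b_t+\beta\theta$, so $d_{t+1}\le\alpha d_t$.

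(b) Suppose $b_t>r_t\ge r_{t+1}$. Since $b_t\le1$, we have $b_{t+1}\ge(\alpha+\beta\theta)r_t$. So $d_{t+1}\le(\nu-\alpha-\beta\theta)r_t\le\beta(1-\nu)r_t$.

(c) Suppose $b_t>r_t=\ell_t$. Then $r_t/b_t\ge\lambda$, so $b_{t+1}\ge\alpha r_t+\beta\theta\lambda$. This gives $d_{t+1}\le(1-\nu)(\beta\lambda-\alpha r_t)$. Also $\ell_t\ge\beta\lambda$: this is clear for $t\ge2$, and $b_1>\ell_1$ forces $\ell_1=\lambda$. Hence $d_{t+1}\le\beta(1-\nu)r_t$.

This proves (EC.3). □

*Proof of Proposition 4.* Drop the index $j$. Let $b_t,q_t$ refer to the averaged policy and $B_t,Q_t$ to the random plan. Put

$$S=\sum_{t\le T'}\bar b_t,\qquad \Delta=\sum_{t\le T'}(\bar b_t-\bar r_t)\le S.$$

Since $\hat r_t=\min\{b_t,\bar r_t\}$, it suffices to show that $\sum_{t\le T'}(\bar b_t-b_t)\le40\sqrt{S\Delta}$. This is trivial for $T'=1$, so let $T'\ge2$. Define the following numbers in $[0,1]$:

$$a_t=1-\mathbb EQ_t,\qquad d_t=1-\frac{\mathbb EB_t}{\bar b_t},\qquad f_t=1-\frac{U(\bar x_t)}{U^*(\bar b_t)},\qquad C=1-\alpha^{T'-1}.$$

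By concavity, $U(X_t)\ge Q_t(B_t/\bar b_t)U^*(\bar b_t)$. Thus $f_t\le a_t+d_t$.

*Step 1: $C\sum_{t<T'}f_t\le4\sqrt{S\Delta}$.* Unrolling the dynamics gives

$$\sum_{t\le T'}(\bar b_t-b_t)=\sum_{t<T'}(1-\alpha^{T'-t})(1-q_t),\tag{EC.4}$$

and the same identity holds for $B_t,Q_t$.

By concavity, $1-\alpha^l\ge Cl/(T'-1)$ for $0\le l\le T'-1$. Also $\bar b_t\ge1-\alpha^{t-1}$ and $\bar r_t\le\mathbb EB_t$. These facts give $S\ge CT'/2$ and

$$\Delta\ge\frac{C}{T'-1}\sum_{t<T'}(T'-t)a_t,\qquad\Delta\ge\frac{C}{T'-1}\sum_{t\le T'}(t-1)d_t.$$

Any numbers $y_1,y_2,\ldots\in[0,1]$ satisfy $(\sum_ly_l)^2\le2\sum_lly_l$. Since $d_1=0$, both $C\sum_{t<T'}a_t$ and $C\sum_{t<T'}d_t$ are therefore at most $\sqrt{2CT'\Delta}\le2\sqrt{S\Delta}$.

*Step 2: two quality bounds.* We claim that

$$q_t\ge\theta(1-f_t),\qquad 1-q_t\le f_t\,\bar b_t/b_t.\tag{EC.5}$$

Either the customer receives all of $\bar x_t$, so $q_t\ge1-f_t$, or she spends her whole budget, so $q_t\ge\theta$. This proves the first bound.

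For the second, compare greedy purchasing from $s$ with greedy purchasing from $\bar x_t\le s$. At equal spending, the first has at least the marginal utility of the second. Their utility gap is therefore nondecreasing in the budget. Hence $(1-q_t)U^*(b_t)\le f_tU^*(\bar b_t)$, and concavity gives the claim.

*Step 3: few periods have a low budget.* Call $t\le T'$ *bad* if $\sum_{l=\tau}^{t-1}f_l>(t-\tau)/2$ for some $\tau<t$. Take the last bad period $t$ with such a $\tau$, discard the periods $\tau+1,\dots,t$, and repeat. The intervals of summation are disjoint, so there are at most $2\sum_{t<T'}f_t$ bad periods.

If $t$ is not bad, then $1-f_l$ averages at least $1/2$ on every interval ending at $t-1$. The smoothing weights are nondecreasing in $l$. Summation by parts and (EC.5) give

$$b_t\ge\alpha^{t-1}b_1+\theta\sum_{l<t}(1-\alpha)\alpha^{t-1-l}(1-f_l)\ge\theta\bar b_t/2.$$

For such $t$, (EC.5) yields $1-q_t\le2f_t/\theta\le8f_t$. Adding the bad periods, we get $\sum_{t<T'}(1-q_t)\le10\sum_{t<T'}f_t$. The coefficients in (EC.4) are at most $C$, so Step 1 completes the proof. □

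## EC.3. Proofs for Section 5

*Proof of Proposition 5.* Assume $\theta>0$, as otherwise there is nothing to prove. We apply Lemma 2 to the myopic trajectory, with $c=b_t/\theta$.

Suppose customer $j$ spends $r>0$ in period $\tau$ and is not slack in periods $\tau+1,\dots,t-1$. Her quality is at least $q=\theta r/b_{j,\tau}$ in period $\tau$, and at least $\theta\ge q$ in those later periods. Hence

$$b_{j,t}\ge\phi_j^{t-\tau}(b_{j,\tau},q)\ge q\,\phi_j^{t-\tau}(b_{j,\tau},1)\ge\theta r.$$

So $c$ meets the hypothesis of the lemma. A customer who was never slack has $b_{j,t}\ge\phi_j^{t-1}(b_{j,1},\theta)\ge\theta\bar b_{j,t}$. Lemma 2 gives $\mathrm{MY}(b_t/\theta)\ge\mathrm{MY}(\bar b_t)$. Scaling an allocation by $\theta$ gives $\mathrm{MY}(b_t)\ge\theta\,\mathrm{MY}(b_t/\theta)$. □

*Remark.* The working-paper proof of the $1-\gamma$ bound uses its Proposition 7, which asserts that myopic revenue is at least $\sum_t\mathrm{MY}(\phi^{t-1}(b_1,\theta))$. That step can fail, so we do not use it.

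For example, let $T=2$, $\theta=1/2$ and $s=(1,1/2)$, with all initial budgets equal to $1$. Customer 1 has $\alpha=0$, prices $(1,1)$ and valuations $(2,3/2)$. Two more customers have $\alpha=1$ and buy only product 1, at price $2$. The myopic policy leaves customer 1 with budget $1/4$ and earns $19/4$, whereas the asserted bound is $5$. Proposition 5 shows that the theorem itself is unaffected.

*Proof of Theorem 3.* We use the following result of Dinur et al. (2010). For every fixed integer $K\ge3$ and every $\epsilon'>0$, it is NP-hard to distinguish between two cases for an $N$-vertex graph:

- **Yes:** some induced subgraph on at least $(1-\epsilon')N$ vertices is $K$-colorable.
- **No:** every independent set has at most $2N/K^2$ vertices.

Fix an integer $d\ge2$, and set $K=d^2$, $\epsilon'=1/d$ and $T=d^4$.

*The instance.* Create $d$ customers for each vertex, so $m=dN$. Each has initial budget $\theta$ and the update

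$$\phi(b,q)=\begin{cases}\max\{\theta,q\},&b<1,\\1,&b=1.\end{cases}$$

This function is monotone and at least $q$, so Assumption 1 holds. Assumption 4 holds with $\delta=\theta$.

Create a premium product of unit supply for each vertex and each edge. A customer of vertex $v$ wants the products of $v$ and of its incident edges. For her, each has price $\theta/(1+\deg v)$ and bang-per-buck $1$. All customers also want an ordinary product with supply $m$, price $1$ and bang-per-buck $\theta$. Thus Assumption 2 holds.

*Yes case.* In each of the first $dK=T/d$ periods, select a color and one customer of each vertex of that color. Give these customers all their premium products, and give the others nothing. Do this once for each customer of each colored vertex. Each such customer has quality $1$ in her turn and budget $1$ thereafter. Selling the ordinary product in the remaining periods earns at least

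$$(1-1/d)^2\,mT.$$

*No case.* Fix any policy and a customer. Let $f_t\in[0,1]$ be the average amount she receives of her premium products in period $t$. Her budget is at least $\theta$, so

$$U^*(b_t)=\theta(b_t+\gamma),\qquad U(x_t)\le\theta(b_t+\gamma f_t).$$

In particular, quality $1$ requires $f_t=1$. In any period, the customers with $f_t=1$ belong to distinct, pairwise nonadjacent vertices. So at most $2TN/K^2=2m/d$ customers ever reach budget $1$.

For any other customer, let $h_t=b_t-\theta\ge0$. Since $b_t+\gamma\ge1$,

$$q_t-\theta\le\frac{\gamma(h_t+f_t)}{b_t+\gamma}\le\gamma(h_t+f_t).$$

Thus $h_1=0$ and $h_{t+1}\le\gamma(h_t+f_t)$, which gives $\sum_th_t\le(\gamma/\theta)\sum_tf_t$. In each period, the values $f_t$ of the $d$ customers of one vertex sum to at most $1$. Total revenue is therefore at most

$$\Big(\theta+\frac2d+\frac{\gamma}{\theta d}\Big)mT.$$

*Conclusion.* For a large enough constant $d$, this bound is below $(\theta+\epsilon)(1-1/d)^2mT$ by a constant multiple of $mT$. An algorithm with guarantee $\theta+\epsilon$ would then distinguish the two cases. Revenue never exceeds $mT$, so a randomized algorithm with that expected guarantee would exceed the No bound with constant probability in the Yes case. It never exceeds that bound in the No case, which would give NP = RP. □
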